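# When penalization harms the comparison of two samples by logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** It has been argued that, in the two-sample density ratio model, some amount of ridge penalization always lowers the mean square error of the maximum empirical likelihood estimator. We show that this is false in large samples. The squared error is capped at one, so that separated samples do not make the comparison vacuous.

For every dimension $d\ge2$ we construct a model with equal sample sizes, covariates that are orthonormal in the pooled population, and a density ratio as close to one as desired. Let $n$ be the total sample size. If $n$ is large and $d\le cn$, every ridge or lasso penalty that is not exponentially small increases the mean square error. If also $d/\sqrt n\to\infty$, then with probability tending to one the whole regularization path is worse than the unpenalized estimator, so no tuning method can help.

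We also locate the limits of this failure for well-conditioned sub-Gaussian models. The order $\sqrt n$ cannot be lowered. When the information for the slope is a multiple of the identity, in particular when $d=1$, the ridge penalty does help if the log density ratio oscillates by at most $2/3$. The constant $2/3$ is sharp in every dimension.

## 1. Introduction

Consider two independent random samples, $X_{11},\dots,X_{1n_1}$ from $G_1$ and $X_{21},\dots,X_{2n_2}$ from $G_2$, whose densities are linked by

$$g_1(x)=\exp\{\alpha+\beta'h(x)\}\,g_2(x). \tag{1}$$

Here $h$ is a known $d$-dimensional function and $g_2$ is unspecified. Profiling $G_2$ out of the empirical likelihood gives the likelihood of a logistic regression of the sample label on $h$, see Prentice and Pyke (1979) and Qin and Zhang (1997).

Fokianos (2008) added a penalty to this likelihood and derived the limit distributions of the resulting estimators. He also argued that the ridge estimator has smaller mean square error than the unpenalized one for a range of values of the regularization parameter. For the linear model this is the existence theorem of Hoerl and Kennard (1970). Its transfer to logistic regression, as in Schaefer et al. (1984), Le Cessie and van Houwelingen (1992) and Segerstedt (1992), treats the unpenalized estimator as unbiased and the Hessian as fixed. We ask how far that argument can be turned into a theorem. The two neglected effects have the same order as the predicted gain, and we show that they can reverse it.

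The closest earlier work known to us is Blagus and Goeman (2020), which concerns fitted probabilities. There a little shrinkage lowers the mean square error, although it can raise a suitably weighted one. For Gaussian covariates and $d$ proportional to $n$, the logistic maximum likelihood estimator is too long (Sur and Candès, 2019), and the effect of regularization has been computed by Salehi et al. (2019). Harmful ridge penalties are known for least squares with more variables than observations, see Kobak et al. (2020) and Tsigler et al. (2025). Our examples concern the ordinary Euclidean error of the coefficients, in correctly specified and well-conditioned models with fewer variables than observations.

The proofs rest on a second-order expansion. For fixed $d$ such calculations are classical, see Amemiya (1980), Ghosh and Sinha (1981) and Cordeiro and McCullagh (1991). Lin et al. (2024) expand plug-in estimators for $d$ up to about $n^{2/3}$. The expansion below is uniform in the penalty, and it determines the sign of the gain for $d$ up to a small multiple of $n$.

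Section 2 defines the estimators and the loss. Section 3 states the results and Section 4 gives the constructions. Some conclusions follow, and the proofs are in the appendix.

## 2. Penalized likelihood and its error

Put $n=n_1+n_2$, $\pi_i=n_i/n$ and $\rho=n_1/n_2$. The penalized profile log-likelihood at $(a,b)$ is

$$\sum_{j=1}^{n_1}\{a+b'h(X_{1j})\}-\sum_{i=1}^2\sum_{j=1}^{n_i}\log\big[1+\rho\exp\{a+b'h(X_{ij})\}\big]-\lambda J(b). \tag{2}$$

Write $\hat\beta^{\lambda,J}$ for the slope of any maximizer. Write $\hat\beta^\lambda$ when $J(b)=|b|^2$, and $\hat\beta$ when $\lambda=0$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.

The samples are separated with positive probability, and then $\hat\beta$ does not exist. We therefore define

$$\operatorname{MSE}(\tilde\beta)=\mathrm E\min\{|\tilde\beta-\beta|^2,1\},$$

charging the maximal loss to an estimator that does not exist. A second criterion needs no cap and covers every data-dependent choice of $\lambda$. It is the probability of the event

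$$\mathcal E=\big\{\hat\beta\text{ exists and }|\hat\beta^\lambda-\beta|>|\hat\beta-\beta|\text{ for all }\lambda>0\big\}.$$

Let $\mu=\pi_1G_1+\pi_2G_2$ be the pooled distribution. The model may change with $n$, subject to the following condition.

**Condition A($M$).** Both $\rho$ and $|\beta|$ lie in $[M^{-1},M]$, and $\operatorname{Cov}_\mu(h)\succeq M^{-1}I$. Moreover $\mathrm E_\mu\exp[\{a'(h-\mathrm E_\mu h)\}^2/M]\le2$ for every unit vector $a$.

The negative results extend beyond the ridge penalty. For $Q\ge1$, let $\mathcal J(Q)$ be the class of convex $J:\mathbb R^d\to\mathbb R$ such that

$$|g/2-\beta|\le Q|b-\beta|\qquad\text{for all } b \text{ and all subgradients } g\in\partial J(b). \tag{3}$$

The ridge penalty is in $\mathcal J(1)$. If $\beta=b_0(1,\dots,1)'$ with $b_0>0$, then

$$\frac2q\,b_0^{2-q}\sum_{j=1}^d|b_j|^q\ \in\ \mathcal J(2),\qquad 1\le q\le2. \tag{4}$$

This follows coordinatewise from $|\operatorname{sign}(x)|x|^{q-1}-1|\le2|x-1|$. For $q=1$ and $x=0$ the same bound holds for every subgradient of $|x|$.

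## 3. Main results

Let $\sigma(x)=1/(1+e^{-x})$ and $\eta=\log\rho+\alpha+\beta'h$. Then $\pi_1dG_1=\sigma(\eta)d\mu$ and $\pi_2dG_2=\{1-\sigma(\eta)\}d\mu$. Write $\dot\sigma$ and $\ddot\sigma$ for the first two derivatives of $\sigma$ at $\eta$, and put $t=\tanh(\eta/2)$, so that $\ddot\sigma=-\dot\sigma t$. Define

$$m=\mathrm E_\mu\dot\sigma,\qquad d\nu=\dot\sigma\,d\mu/m,\qquad \tilde h=h-\mathrm E_\nu h,$$

$$\Sigma=\{\mathrm E_\mu(\dot\sigma\tilde h\tilde h')\}^{-1},\qquad \zeta=m^{-1}+\tilde h'\Sigma\tilde h,\qquad \tau^2=\beta'\Sigma^3\beta .$$

For a fixed model, $\Sigma$ is the asymptotic covariance matrix of $\sqrt n(\hat\beta-\beta)$. The effect of the ridge penalty is governed by

$$K=\operatorname{tr}\Sigma^2+K_0,\qquad K_0=\mathrm E_\mu\Big[\dot\sigma t\Big\{\tfrac12\zeta\,\tilde h'\Sigma^2\beta+(\tilde h'\Sigma^2\tilde h)(\tilde h'\Sigma\beta)\Big\}\Big]. \tag{5}$$

The Hoerl–Kennard argument retains only the positive term $\operatorname{tr}\Sigma^2$. The first part of $K_0$ comes from the bias of $\hat\beta$, and the second from the correlation of $\hat\beta$ with the estimated Hessian. For other forms of shrinkage we use

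$$K_Q=Q\|\Sigma\|\operatorname{tr}\Sigma+K_0,\qquad K_*=\operatorname{tr}\Sigma+\tfrac12\mathrm E_\mu[\dot\sigma t\,\zeta\,\tilde h'\Sigma\beta].$$

Finally, put $\kappa=d/n$, $\ell=2\lambda/n$ and $\mathcal D=|\hat\beta^{\lambda,J}-\beta|^2-|\hat\beta-\beta|^2$.

**Lemma 3.1.** *Assume A($M$) and let $Q\ge1$. There are positive constants $c,C,\ell_0$ and $r<1$, depending only on $M$ and $Q$, such that the following holds for $d\le cn$. There are an event $\mathcal A$ with $\mathrm P(\mathcal A^c)\le Ce^{-cn}$ and random variables $\Xi,\Xi_Q,\Xi_*$ and $R\ge0$, none depending on $\lambda$ or $J$, with these properties.*

*(a) On $\mathcal A$, the estimator $\hat\beta$ exists and $|\hat\beta-\beta|\le r/2$. Also $|\hat\beta^{\lambda,J}-\beta|\ge r$ for all $\ell>\ell_0$ and $J\in\mathcal J(Q)$.*

*(b) On $\mathcal A$, for all $0<\ell\le\ell_0$ and $J\in\mathcal J(Q)$, the penalized estimator exists, $|\hat\beta^{\lambda,J}-\beta|<1$, and $\mathcal D\ge c\ell^2-2\ell(\Xi_Q+R)$. For the ridge penalty,*

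$$c\ell^2-2\ell(\Xi+R)\ \le\ \mathcal D\ \le\ C\ell^2-2\ell(\Xi-R).$$

*(c) On $\mathcal A$, $|(\hat\beta-\beta)'\hat\beta-\Xi_*|\le R$.*

*(d) The means of $\Xi,\Xi_Q,\Xi_*$ are $K/n$, $K_Q/n$, $K_*/n$, and their variances are at most $C/n$. If $d=o(n)$, then $\sqrt n(\Xi-K/n)/\tau$ is asymptotically standard normal.*

*(e) $\mathrm ER\le C\kappa^{5/4}$. If $d\ge n^{2/3}$, then $\mathrm P(R>C\kappa^{5/4})\to0$ as $n\to\infty$.*

It follows that the sign of $K$ decides whether the ridge penalty can help.

**Theorem 3.1.** *Assume A($M$), and let $Q\ge1$ and $\gamma>0$. There are $c>0$ and $n_0$, depending only on $M,Q,\gamma$, such that the following holds for $n\ge n_0$ and $d\le cn$.*

*(i) If $K\ge\gamma d$, then $\operatorname{MSE}(\hat\beta^\lambda)<\operatorname{MSE}(\hat\beta)$ for $e^{-cn}\le\lambda\le cd$. If $K\le-\gamma d$, then $\operatorname{MSE}(\hat\beta^\lambda)>\operatorname{MSE}(\hat\beta)$ for every $\lambda\ge e^{-cn}$.*

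*(ii) Let $d/\sqrt n\to\infty$. Then $\mathrm P(\mathcal E)\to0$ if $K\ge\gamma d$, and $\mathrm P(\mathcal E)\to1$ if $K\le-\gamma d$.*

*(iii) If $d=o(n^{3/5})$, then, with $\Phi$ the standard normal distribution function,*

$$\mathrm P(\mathcal E)=\Phi\Big(-\frac{K}{\tau\sqrt n}\Big)+o(1).$$

*In particular, $\mathrm P(\mathcal E)\to1/2$ if $d=o(\sqrt n)$, and $\limsup\mathrm P(\mathcal E)<1$ if $d=O(\sqrt n)$.*

*(iv) If $K_Q\le-\gamma d$, the second assertions of (i) and (ii) hold for all $J\in\mathcal J(Q)$, and in (ii) they hold simultaneously in $J$. If $K_*\le-\gamma d$ and $d/\sqrt n\to\infty$, then $(\hat\beta-\beta)'\hat\beta<0$ with probability tending to one.*

One might expect shrinkage towards $\beta=0$ to be safe when the samples have equal sizes, the covariates are orthonormal and the populations are nearly identical. The next theorem, which is the main result, shows otherwise.

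**Theorem 3.2.** *For every $\varepsilon\in(0,1]$ there are $M$, $c>0$ and $n_0$ with the following property. For each $d\ge2$ there is a model (1) that, for $n_1=n_2$, satisfies A($M$) and*

$$\sup_x\Big|\log\frac{g_1(x)}{g_2(x)}\Big|\le\varepsilon,\qquad \mathrm E_\mu h=0,\qquad \operatorname{Cov}_\mu(h)=I_d .$$

*In this model the penalties $J_q(b)=\sum_j|b_j|^q$ behave as follows.*

*(i) If $n\ge n_0$ and $d\le cn$, then $\operatorname{MSE}(\hat\beta^{\lambda,J_q})>\operatorname{MSE}(\hat\beta)$ for all $q\in[1,2]$ and all $\lambda\ge e^{-cn}$.*

*(ii) If $d\le cn$ and $d/\sqrt n\to\infty$, then with probability tending to one $\hat\beta$ exists and*

$$|\hat\beta^{\lambda,J_q}-\beta|>|\hat\beta-\beta|\qquad\text{for all }\lambda>0\text{ and all }q\in[1,2].$$

*With probability tending to one, also $|\hat\beta|<|\beta|$, and $|a\hat\beta-\beta|>|\hat\beta-\beta|$ for all $a<1$.*

In part (ii), even an oracle who knows $\beta$ and sees the data would choose $\lambda=0$. The unpenalized estimator is already too short, which is the opposite of the Gaussian phenomenon of Sur and Candès (2019). By Theorem 3.1(iii), no model satisfying A($M$) has this pathwise property when $d=O(\sqrt n)$.

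The restriction $d\ge2$ is also necessary for small $\varepsilon$. Let $\operatorname{osc}$ be the essential supremum of $\log(g_1/g_2)$ minus its essential infimum. For a binary covariate it is the absolute log odds ratio.

**Theorem 3.3.** *Consider models in which $\Sigma$ is a multiple of the identity, as it always is for $d=1$.*

*(i) If A($M$) holds and $\operatorname{osc}\le2/3$, then $K\ge\gamma d$ for some $\gamma>0$ depending only on $M$.*

*(ii) For every $\beta_1>2/3$ there are a rational $\rho$ and constants $M,\gamma>0$ such that, for each $d\ge1$, some model of this type satisfies A($M$), $\operatorname{osc}=\beta_1$ and $K\le-\gamma d$.*

Thus, for such models and with no restriction on the fixed ratio of the sample sizes, a gain is guaranteed in large samples up to an odds ratio of exactly $e^{2/3}\approx1.95$.

**Remark 3.1.** Theorem 3.2 standardizes $h$ under the pooled distribution $\mu$, whereas Theorem 3.3 standardizes it under $\nu$. For small $\varepsilon$ the density $d\nu/d\mu$ in Theorem 3.2 is uniformly close to one. The guarantee of Theorem 3.3 therefore does not survive an arbitrarily small departure of $\Sigma$ from a multiple of the identity, unless the tails of $h$ are restricted further.

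## 4. Examples

**Example 1 (nearly identical populations).** Let $N$ be large and $\omega=N^{-5/2}$. Under $\mu$, let $Y=(Y_1,Y_2)'$ have the following distribution.

| Values of $Y$ | Probability of each value |
|---|---|
| $\pm(1,2)$ and $\pm(2,-1)$ | $(1-\omega)/4$ |
| $\pm(1,N)$ | $\omega/2$ |

Let $B$ be the event $Y=\pm(1,N)$. Let $V$ be uniform on $\{-1,1\}^{d-2}$ and independent of $Y$. With $C_Y=\mathrm E_\mu YY'$, put

$$h=\begin{pmatrix}C_Y^{-1/2}Y\\ \omega^{-1/2}1_BV\end{pmatrix},\qquad \eta=\frac{\varepsilon Y_1}2,\qquad dG_1=2\sigma(\eta)d\mu,\qquad dG_2=2\sigma(-\eta)d\mu .$$

By symmetry, $G_1$ and $G_2$ are probability distributions. They satisfy (1) with $\alpha=0$ and $\log(g_1/g_2)=\eta\in[-\varepsilon,\varepsilon]$, and $h$ is centered and orthonormal under $\mu$. After a rotation of $h$, this is the model of Theorem 3.2. Replacing each atom by an interval turns it into a model for two univariate densities.

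The weights $\dot\sigma$ turn the shrinkage direction $\Sigma\beta$ slightly away from $\beta$. On $B$ this small angle is multiplied by $N$, so the penalty pushes the fitted log odds there away from zero. The event $B$ has a vanishing effect on the second moments of $Y$, but it dominates the third moments in (5).

**Example 2 (a rare exposure).** Let $U\in\{0,1\}$ with $G_2(U=1)=\omega$, and let $g_1/g_2$ be proportional to $\exp(\beta_1U)$. Let $V$ be uniform on $\{-1,1\}^{d-1}$ and independent of $U$ in both populations. Put

$$h=\big(U,\ \nu(U=0)^{1/2}\,UV'\big)'.$$

For $d=1$ this is a case–control study with one binary exposure. The appendix shows that $\Sigma=sI$ for a scalar $s$ and that, uniformly in $d$,

$$\lim_{\omega\to0}\frac{K}{s^2d}=1-\frac32\,\beta_1\,\frac{1-\rho e^{\beta_1}}{1+\rho e^{\beta_1}}. \tag{6}$$

With twelve controls per case and an odds ratio of four, the limit is $1-\frac34\log4<0$. For a sufficiently rare exposure, the negative conclusion of Theorem 3.1(i) thus applies to an ordinary $2\times2$ table.

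**Example 3 (lognormal populations).** The simulations of Fokianos (2008) use two lognormal populations with a common log-variance and $h(x)=\log x$. When $n_1=n_2$ and $\beta\ne0$, the law of $\eta$ under $\nu$ is symmetric about zero. Hence $t\,\beta\tilde h=\eta\tanh(\eta/2)\ge0$, and (5) gives $K\ge\Sigma^2>0$. Theorem 3.1 confirms the gain in this case for large samples.

## 5. Conclusions

Penalization makes the estimator exist, but its advantage in mean square error does not extend to all density ratio models. For a single covariate the advantage is guaranteed up to an oscillation of $2/3$ in the log density ratio, and no further. With two or more covariates it can fail arbitrarily close to equality of the two populations. Once $d$ exceeds the order $\sqrt n$, it can fail along the whole path with probability tending to one.

These are large-sample statements, and they are compatible with gains in particular small samples. The constants $c$ and $n_0$ in Theorem 3.2 depend on $\varepsilon$ and have not been optimized. We have not treated ratios $d/n$ near the boundary at which the unpenalized estimator ceases to exist.

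## Appendix

### Proof of Lemma 3.1

All constants, including those in $O(\cdot)$, depend only on $M$ and $Q$.

**Step 1: a regular event.** Since $\operatorname{Var}_\mu\eta\le C$ and $\mathrm E_\mu\sigma(\eta)=\pi_1$ is bounded away from $0$ and $1$, we have $|\mathrm E_\mu\eta|\le C$. It follows that $m\ge c$ and $|\mathrm E_\nu h-\mathrm E_\mu h|\le C$.

Put $u=(1,\tilde h')'$ and write $\eta=u'\theta_0$, so that $|\theta_0|\le C$. For unit $a$, the variable $u'a$ is sub-Gaussian with bounded constant under $\mu$, and hence under each $G_i\le\mu/\pi_i$. Also $\mathrm E_\mu(u'a)^2\ge c$.

Let $P_n$ be the pooled empirical average, $\|f\|_k=(P_n|f|^k)^{1/k}$, and $y$ the indicator of the first sample. Up to a change of intercept, maximizing (2) means minimizing $L+\ell J/2$, where

$$L(\theta)=P_n\{\log(1+e^{u'\theta})-y\,u'\theta\}.$$

Define

$$S=-\nabla L(\theta_0),\qquad H=\mathrm E_\mu(\dot\sigma uu')=\operatorname{diag}(m,\Sigma^{-1}),\qquad \Omega=\nabla^2L(\theta_0)-H,\qquad z=H^{-1}S.$$

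Both $S$ and $\Omega$ have mean zero. For any fixed function $f$ with $|f|\le1$, Bernstein's inequality and a net of the unit sphere give

$$|S|+\|(P_n-\mathrm E_\mu)(fuu')\|\le C\Big\{\sqrt{\frac{d+x}n}+\frac{d+x}n\Big\} \tag{7}$$

with probability at least $1-Ce^{-x}$; see Vershynin (2018, Section 4.6).

By the Paley–Zygmund and Chebyshev inequalities, there are constants for which the sets $\{|u'a|\ge c_1,\ |u'\theta|\le C_1\}$ have $\mu$-measure at least $c_2$, for all $|a|=1$ and $|\theta-\theta_0|\le1$. These sets have VC dimension $O(d)$. The expected uniform deviation of their empirical frequencies in each sample is therefore $O(\sqrt\kappa)$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality, for $d\le cn$ they all have $P_n$-measure at least $c_2/2$, except with probability $Ce^{-cn}$.

Consequently $cI\preceq H\preceq CI$. Moreover, for any small constant $c_3$, the event $\mathcal A$ on which

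$$\|P_nuu'\|\le C,\qquad \nabla^2L(\theta)\succeq cI\ \text{ for }|\theta-\theta_0|\le1,\qquad |S|\le c_3$$

has probability at least $1-Ce^{-c'n}$ when $d\le c'n$, where $c'$ depends also on $c_3$. Localization by such Hessian bounds is standard; see Chardon et al. (2024) for much finer versions. On $\mathcal A$ the gradient of $L$ is $C$-Lipschitz, and

$$\|u'a\|_2\le C|a|,\qquad |P_n(fu)|\le C\|f\|_2 \tag{8}$$

for all $a$ and $f$.

**Step 2: location of the estimators.** In Steps 2–4 we work on $\mathcal A$. We use the following fact. Suppose a convex function is $c$-strongly convex on a ball of radius $\varrho$ and has a subgradient $g$ at the center with $|g|<c\varrho/2$. Then it has a unique minimizer, within $2|g|/c$ of the center.

It follows that the unpenalized minimizer $\hat\theta$ exists, and $\delta=\hat\theta-\theta_0$ satisfies $|\delta|\le C|S|$. Let $\tilde\theta$ be a penalized minimizer, $\Delta=\tilde\theta-\hat\theta$ and $D=\operatorname{diag}(0,I_d)$. By (3),

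$$\nabla L(\tilde\theta)=-\ell(D\theta_0+e),\qquad e=De,\qquad |e|\le Q|D(\delta+\Delta)|. \tag{9}$$

For the ridge penalty, $e=D(\delta+\Delta)$.

Put $r_1=1/(4QM)$. At $\hat\theta$ the penalized criterion has a subgradient of norm at most $C\ell$. We can therefore fix $\ell_0\le1$ so that $\tilde\theta$ exists and $|\Delta|\le C\ell\le r_1$ whenever $\ell\le\ell_0$. Next take $r\le r_1$ small, and then $c_3$ so small that $|S|,|z|,|\delta|\le r/2$.

Suppose that $\ell>\ell_0$ and $|\hat\beta^{\lambda,J}-\beta|<r$. Apply the fact above to the unpenalized intercept, with the slope held at $\hat\beta^{\lambda,J}$. This gives $|\tilde\theta-\theta_0|\le Cr$, and hence $|\nabla L(\tilde\theta)|\le Cr$. But (9) gives $|\nabla L(\tilde\theta)|\ge\ell_0|\beta|/2$. For small $r$ this is a contradiction, which proves (a).

For $\ell\le\ell_0$, put $\bar H=\int_0^1\nabla^2L(\hat\theta+x\Delta)\,dx$. Then $cI\preceq\bar H\preceq CI$ and

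$$\bar H\Delta=-\ell(D\theta_0+e),\qquad |e|\le|\beta|/2. \tag{10}$$

So $|\Delta|\ge c\ell$ and $c|\Delta|^2\le\Delta'\bar H\Delta\le C\ell|D\Delta|$. Therefore

$$\mathcal D=|D\Delta|^2+2\delta'D\Delta,\qquad c\ell\le|D\Delta|\le C\ell. \tag{11}$$

**Step 3: expansion of the unpenalized estimator.** Put $\Gamma=\operatorname{diag}(0,\Sigma)$, $w=\Gamma\theta_0$ and $v=\Gamma w$. Then $H\Gamma=D$, $Hw=D\theta_0$ and $Hv=w$. Define

$$W=|z|+\|\Omega\|+\|u'z\|_4+\|u'\Gamma z\|_4,\qquad Z=1+\|u'w\|_4+\|u'v\|_4 .$$

Let $T[a_1,a_2,a_3]=\mathrm E_\mu\{\ddot\sigma\prod_k(u'a_k)\}$, and let $T_n$ be its empirical version. Let $R_T$ be the sum of the absolute values of $T_n-T$ at the triples $(v,z,z)$, $(w,z,z)$ and $(w,\Gamma z,z)$.

By Taylor's theorem and (8), $|\nabla L(\theta_0+z)|\le|\Omega z|+C\|u'z\|_4^2\le CW^2$. Strong convexity gives

$$|\delta-z|\le CW^2. \tag{12}$$

The derivatives of $\sigma$ are bounded and $\min(|x|,x^2)\le|x|^{3/2}$. Hence, for all real $x_1,x_2$,

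$$\big|\sigma(\eta+x_1+x_2)-\sigma(\eta)-\dot\sigma\cdot(x_1+x_2)-\tfrac12\ddot\sigma x_1^2\big|\le C\big(|x_1|^3+|x_1x_2|+|x_2|^{3/2}\big).$$

Take $x_1=u'z$ and $x_2=u'(\delta-z)$, so that $\|x_1\|_4\le W$ and $\|x_2\|_2\le CW^2$. For $a\in\{v,w\}$, Hölder's inequality bounds the empirical average of $|u'a|$ times the right side by $CZW^3$. The equation $a'\nabla L(\hat\theta)=0$ now gives

$$a'H\delta=\Psi(a)+O(ZW^3+R_T),\qquad \Psi(a)=a'S-a'\Omega z-\tfrac12T[a,z,z]. \tag{13}$$

Put $\Lambda=\Psi(v)-w'\Omega\Gamma z-T[w,\Gamma z,z]$, and define

$$\Xi=\Lambda+z'\Gamma z,\qquad \Xi_Q=\Lambda+Q\|\Sigma\||Dz|^2,\qquad \Xi_*=\Psi(w)+|Dz|^2 .$$

Let $R=C\{(ZW)^3+R_T\}$ with $C$ large. Since $(\hat\beta-\beta)'\hat\beta=w'H\delta+|D\delta|^2$, part (c) follows from (12) and (13).

**Step 4: expansion along the path.** By (10),

$$-\delta'D\Delta/\ell=v'H\delta+(\bar H^{-1}D\delta)'\{e-(\bar H-H)w\}. \tag{14}$$

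We have $\bar H-H=\Omega+P_n(\phi uu')$, where $\phi$ is the average of the derivative of $\sigma$ over the segment from $u'\hat\theta$ to $u'\tilde\theta$, minus $\dot\sigma$. Put $\psi=|u'(\delta-z)|+|u'\Delta|$. Then

$$\|\psi\|_2\le C(W^2+\ell),\qquad |\phi|\le C(|u'z|+\psi^{1/2}),\qquad |\phi-\ddot\sigma\,u'z|\le C\{(u'z)^2+\psi\}. \tag{15}$$

The middle bound uses $\min(1,\psi)\le\psi^{1/2}$, and it implies $\|\phi\|_4\le C(W+\sqrt\ell)$. By (8),

$$|(\bar H-H)w|\le CZ(W+\sqrt\ell),\qquad |(\bar H-H)\Gamma z|\le CW(W+\sqrt\ell).$$

Also $|e|\le C(W+\ell)$, and

$$|\bar H^{-1}D\delta-\Gamma z|=\big|\bar H^{-1}\{D(\delta-z)-(\bar H-H)\Gamma z\}\big|\le CW(W+\sqrt\ell).$$

Replacing $\bar H^{-1}D\delta$ by $\Gamma z$ in (14) therefore costs $O(ZW^3+ZW\ell)$. By the last bound in (15) and Hölder's inequality,

$$(\Gamma z)'(\bar H-H)w=w'\Omega\Gamma z+T_n[w,\Gamma z,z]+O(ZW^3+ZW\ell).$$

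Together with (13), this yields

$$-\delta'D\Delta/\ell=\Lambda+z'\Gamma e+O(ZW^3+R_T+ZW\ell). \tag{16}$$

For the ridge penalty, $z'\Gamma e=z'\Gamma z+O(W^3+W\ell)$. For $J\in\mathcal J(Q)$, (9) gives $z'\Gamma e\le Q\|\Sigma\||Dz|^2+C(W^3+W\ell)$.

Insert (16) into (11). If $ZW$ is below a small constant, the resulting error $O(ZW\ell^2)$ is absorbed by $|D\Delta|^2$. Otherwise $ZW\ell\le C(ZW)^3$, and the error is absorbed by $\ell R$. This proves (b).

**Step 5: means and variances.** Let $e_0=(1,0,\dots,0)'$, $p=\sigma(\eta)$ and $c_\pi=1/(\pi_1\pi_2)$. We have

$$\pi_1(1-p)\,dG_1=\pi_2p\,dG_2=\dot\sigma\,d\mu,\qquad dG_1-dG_2=c_\pi(p-\pi_1)\,d\mu .$$

Summing covariances within each sample gives, for a fixed vector $a$ and a fixed matrix $F$,

$$n\,\mathrm E(zz')=H^{-1}-c_\pi e_0e_0',\qquad n\,\mathrm E(a'\Omega Fz)=-c_\pi\mathrm E_\mu\{\dot\sigma(p-\pi_1)(u'a)(u'Fe_0)\}.$$

The last expression vanishes for $F=\Gamma$. For $F=I$ and $a\in\{v,w\}$ it equals $\frac12c_\pi T[a,e_0,e_0]$, because $\mathrm E_\mu(\dot\sigma u'a)=0$ and $p=(1+t)/2$. The terms containing $c_\pi$ therefore cancel in $\mathrm E\Psi(a)$. Since $u'H^{-1}u=\zeta$, we obtain

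$$n\,\mathrm E\Psi(a)=\tfrac12\mathrm E_\mu(\dot\sigma t\,\zeta\,u'a),\qquad -n\,\mathrm ET[w,\Gamma z,z]=\mathrm E_\mu\{\dot\sigma t\,(\tilde h'\Sigma^2\tilde h)\,u'w\}.$$

Also $n\mathrm E(z'\Gamma z)=\operatorname{tr}\Sigma^2$ and $n\mathrm E|Dz|^2=\operatorname{tr}\Sigma$. This gives the three means.

Apart from the linear terms $v'S$ and $w'S$, every term of $\Xi,\Xi_Q,\Xi_*$ has the form $n^{-2}\sum_{i,j}a_i'b_j$. The pairs $(a_i,b_i)$ are independent and centered, their covariance matrices have bounded norm, and $\mathrm E|a_i|^4+\mathrm E|b_i|^4\le Cd^2$. The terms with $i\ne j$ contribute variance $O(d/n^2)$, and those with $i=j$ contribute $O(d^2/n^3)$.

The linear terms have variance $O(1/n)$, with $n\operatorname{Var}(v'S)=\tau^2\ge c$. The summands of $v'S$ have bounded fourth moments, so Lyapunov's theorem completes the proof of (d).

**Step 6: the remainder.** Write $S=n^{-1}\sum_jS_j$ with independent centered sub-Gaussian $S_j$. Let $F$ be $H^{-1}$ or $\Gamma H^{-1}$, and fix $k\ge4$. In $u_i'FS$, the term $j=i$ has $L^k$ norm at most $C_k\kappa$. Given $u_i$, the sum of the other terms is sub-Gaussian with scale $C|u_i|/\sqrt n$. With (7), this shows that

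$$\mathrm EW^k\le C_k\kappa^{k/2},\qquad \mathrm EZ^k\le C_k .$$

For $a\in\{v,w\}$, let $f_a=\ddot\sigma\,u'a$ and $f_a^\circ=f_a1\{|f_a|\le\kappa^{-1/4}\}$. Since $|f_a-f_a^\circ|\le\kappa^{1/4}f_a^2$, Hölder's inequality gives

$$R_T\le CW^2\Big\{\kappa^{1/4}Z^2+\sum_{a\in\{v,w\}}\|(P_n-\mathrm E_\mu)(f_a^\circ uu')\|\Big\}. \tag{17}$$

By (7), each matrix norm in (17) has $L^2$ norm $O(\kappa^{1/4})$. Hence $\mathrm ER\le C\kappa^{5/4}$.

Now let $d\ge n^{2/3}$. By Chebyshev's inequality, $Z\le C$ with probability tending to one. In view of (17) and of (7) with $x=d$, it remains to show that $\|u'FS\|_4\le C\sqrt\kappa$ with probability tending to one.

Draw $n$ independent pairs with $X_i\sim\mu$ and $y_i\mid X_i\sim\operatorname{Bernoulli}(p(X_i))$. Conditioning on $\sum y_i=n_1$ recovers the two-sample experiment up to ordering. That event has probability at least $1/(n+1)$, because $n_1$ is the binomial mode.

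In the unconditioned experiment, $\|P_nuu'\|\le C$ and $\max_i|u_i|^2\le Cd$, except with probability $Cne^{-d}$. Fix such covariates. The matrix $(u_i'Fu_j/n)_{i,j}$ then has operator norm at most $C$, and its rows have squared length at most $C\kappa$. Thus $n^{1/4}\|u'FS\|_4$ is a convex $C$-Lipschitz function of the labels, with mean at most $Cn^{1/4}\sqrt\kappa$.

A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ (Boucheron et al., 2013, Theorem 6.10). The required bound therefore fails in the two-sample experiment with probability at most

$$C(n+1)\big(ne^{-d}+e^{-cd/\sqrt n}\big)\to0 .$$

This proves (e). ∎

### Proof of Theorem 3.1

Let $c_0$ be the constant in the bound on $\mathrm P(\mathcal A^c)$. Choose $c\le c_0/2$ so small that $C\kappa^{5/4}\le\gamma\kappa/4$ whenever $\kappa\le c$.

(i) For $\ell\le\ell_0$ the cap is inactive on $\mathcal A$. The difference of the mean square errors is then $\mathrm E(\mathcal D1_{\mathcal A})+O(e^{-c_0n})$.

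If $K\le-\gamma d$, Lemma 3.1(d, e) and the Cauchy–Schwarz inequality give $\mathrm E\{(\Xi+R)1_{\mathcal A}\}\le-\gamma\kappa/2$ for large $n$. By Lemma 3.1(b), the difference is at least

$$\gamma\kappa\ell-Ce^{-c_0n}\ \ge\ 2\gamma\lambda/n^2-Ce^{-c_0n},$$

which is positive for $\lambda\ge e^{-cn}$. For $\ell>\ell_0$, Lemma 3.1(a) shows that the difference is at least $\frac34r^2\mathrm P(\mathcal A)-\mathrm P(\mathcal A^c)>0$.

If $K\ge\gamma d$ and $\ell\le\ell_0$, the difference is at most $C\ell^2-\gamma\kappa\ell+Ce^{-c_0n}$. After $c$ is decreased, this is negative for $e^{-cn}\le\lambda\le cd$.

(ii) By Lemma 3.1(a, b),

$$\mathcal A\cap\{\Xi+R\le0\}\ \subseteq\ \mathcal A\cap\mathcal E\ \subseteq\ \{\Xi-R\le0\}. \tag{18}$$

The second inclusion follows by letting $\ell\downarrow0$. Chebyshev's inequality gives $\mathrm P(|\Xi-K/n|>\gamma\kappa/4)=O(n/d^2)\to0$. Also $\mathrm P(R>\gamma\kappa/4)\to0$. For $d<n^{2/3}$ this follows from Markov's inequality, and otherwise from the second part of Lemma 3.1(e). Now apply (18).

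(iii) If $d=o(n^{3/5})$, then $\sqrt n\,\mathrm ER\to0$. The formula follows from (18) and Lemma 3.1(d). The two special cases follow because $\tau$ is bounded below and, by the Cauchy–Schwarz inequality in (5), $|K|\le Cd$.

(iv) Repeat the lower bounds in (i) and (ii) with $\Xi_Q$ in place of $\Xi$. The last assertion follows in the same way from Lemma 3.1(c). ∎

### Proof of Theorem 3.2

Consider Example 1. Until $N$ is fixed, constants depend on $\varepsilon$ but not on $N$ or $d$. By symmetry $\tilde h=h$.

Let $s_1>s_2$ be the values of the derivative of $\sigma$ at $\varepsilon/2$ and at $\varepsilon$. Then $\Sigma=\operatorname{diag}(\Sigma_0,s_1^{-1}I_{d-2})$ for a $2\times2$ matrix $\Sigma_0$. The first two coordinates of $\beta$ form the vector $(\varepsilon/2)C_Y^{1/2}(1,0)'$, and the others vanish.

As $N\to\infty$ we have $\omega N^2\to0$. Hence $C_Y\to\frac52I$ and, for $k=1,2$,

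$$\Sigma_0^k\ \to\ \frac{s_1^{-k}}5\begin{pmatrix}1&2\\2&4\end{pmatrix}+\frac{s_2^{-k}}5\begin{pmatrix}4&-2\\-2&1\end{pmatrix}.$$

At $Y=(1,N)$ it follows that

$$N^{-1}h'\Sigma^k\beta\ \to\ \frac\varepsilon5\,(s_1^{-k}-s_2^{-k})<0,\qquad\text{while}\qquad t=\tanh(\varepsilon/4)>0 .$$

Both signs are reversed at $Y=-(1,N)$. Thus $t\,h'\Sigma^k\beta\le-cN$ on $B$ for large $N$.

Outside $B$ we have $|h|\le C$. Furthermore, $cI\preceq\Sigma\preceq CI$ and $\mathrm E_\mu(1_B|h|^2)\ge cN^{-1/2}+d-2$. Substituting in the definitions gives, for all $d\ge2$,

$$\max\{K_0,\ K_*-\operatorname{tr}\Sigma\}\ \le\ C-cN(N^{-1/2}+d-2)\ \le\ C-\tfrac c2N^{1/2}d .$$

The trace terms in $K_2$ and $K_*$ are at most $Cd$. We can therefore fix $N$, depending only on $\varepsilon$, so that $K_2\le-d$ and $K_*\le-d$ for every $d\ge2$. With $N$ fixed, $Y$ is bounded and $V$ has independent symmetric signs as coordinates. So A($M$) holds with $M$ independent of $d$.

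Rotate $h$ so that $\beta=b_0(1,\dots,1)'$, with $b_0=|\beta|/\sqrt d\le M$. This preserves orthonormality, condition A($M$), and the values of $K_2$ and $K_*$. By (4), $\lambda J_q=\lambda'J$ with $J\in\mathcal J(2)$ and $\lambda'=\lambda qb_0^{q-2}/2\ge\lambda/(2M)$. Theorem 3.1(iv), with a smaller $c$, gives the assertions about $J_q$.

Finally, suppose that $(\hat\beta-\beta)'\hat\beta<0$, as Theorem 3.1(iv) provides. Then $|\hat\beta|^2<\beta'\hat\beta$, so $|\hat\beta|<|\beta|$. The convex function $a\mapsto|a\hat\beta-\beta|^2$ has negative derivative at $a=1$, so its value at every $a<1$ exceeds its value at $1$. ∎

### Proof of Theorem 3.3

If $\Sigma=sI$, then $\mathrm E_\nu(ms|\tilde h|^2)=d$, and (5) becomes

$$K/s^2=d+\tfrac12\mathrm E_\nu(t\,\beta'\tilde h)+\tfrac32\mathrm E_\nu\big(ms|\tilde h|^2\,t\,\beta'\tilde h\big),\qquad \beta'\tilde h=\eta-\mathrm E_\nu\eta. \tag{19}$$

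(i) The middle term is half the covariance of $\eta$ with an increasing function of $\eta$, so it is nonnegative. Also $|\beta'\tilde h|\le\operatorname{osc}\le2/3$. Since $g_1$ and $g_2$ are both densities, $|\log(g_1/g_2)|\le\operatorname{osc}$. Hence $|t|\le t_*=\tanh\{(\log M+2/3)/2\}<1$, and $K\ge s^2d(1-t_*)$. By Step 1 of the proof of Lemma 3.1, $s$ is bounded below in terms of $M$.

(ii) In Example 2 put $\nu_1=\nu(U=1)$. Under $\nu$, the coordinates of $\tilde h$ are uncorrelated with common variance $\nu_1(1-\nu_1)$. So $\Sigma=sI$, with $s$ independent of $d$. The weight $ms|\tilde h|^2d\nu$ has mass $\nu_1$ on $\{U=0\}$ and mass $d-\nu_1$ on $\{U=1\}$.

As $\omega\to0$ we have $\alpha\to0$ and $\nu_1\to0$. Thus $t\,\beta'\tilde h$ tends to $0$ on $\{U=0\}$, and to $\beta_1\tanh\{(\log\rho+\beta_1)/2\}$ on $\{U=1\}$. Substitution in (19) gives (6).

As $\rho\to0$, the right side of (6) tends to $1-\frac32\beta_1<0$. Fix a small rational $\rho$, and then a small $\omega$. The resulting models have $\operatorname{osc}=\beta_1$, and they satisfy A($M$) and $K\le-\gamma d$ with $M$ and $\gamma$ independent of $d$. ∎

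## References

Amemiya, T. (1980). The $n^{-2}$-order mean squared errors of the maximum likelihood and the minimum logit chi-square estimator. *Ann. Statist.* **8**, 488–505.

Blagus, R. and Goeman, J. J. (2020). Mean squared error of ridge estimators in logistic regression. *Statist. Neerlandica* **74**, 159–191.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. *J. Roy. Statist. Soc. B* **53**, 629–643.

Fokianos, K. (2008). Comparing two samples by penalized logistic regression. *Electron. J. Statist.* **2**. arXiv:0807.2563.

Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* **9**, 1334–1338.

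Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* **12**, 55–67.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.* **21**.

Le Cessie, S. and van Houwelingen, J. C. (1992). Ridge estimators in logistic regression. *Appl. Statist.* **41**, 191–201.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* **66**, 403–411.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* **84**, 609–618.

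Salehi, F., Abbasi, E. and Hassibi, B. (2019). The impact of regularization on high-dimensional logistic regression. *Adv. Neural Inf. Process. Syst.* **32**.

Schaefer, R. L., Roi, L. D. and Wolfe, R. A. (1984). A ridge logistic estimator. *Comm. Statist. Theory Methods* **13**, 99–113.

Segerstedt, B. (1992). On ordinary ridge regression in generalized linear models. *Comm. Statist. Theory Methods* **21**, 2227–2246.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116**, 14516–14525.

Tsigler, A., Chamon, L. F. O., Frei, S. and Bartlett, P. L. (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
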